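# Width-Free Sample Complexity and Pruning Bounds for Equilibrium and Recurrent Networks Are Cubic in the Effective Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

We study networks whose hidden state solves a fixed-point equation with a recurrent matrix of spectral norm at most $\gamma<1$. This class includes contractive equilibrium networks, stable recurrent networks and implicit graph networks. Let $H=1/(1-\gamma)$, and let $r$ bound the squared Frobenius norms of the weights. We show that $\tilde O(r^2H^3/\varepsilon^2)$ examples suffice to learn the class to accuracy $\varepsilon$. We also show that every network in it can be pruned to $\tilde O(r^3H^3/\varepsilon^2)$ neurons while remaining contractive. For ReLU networks, neither bound depends on the width, the input dimension, the sequence length or the graph size. Once $r$ is logarithmic in $H/\varepsilon$, lower bounds of order $H^3/\varepsilon^2$ hold for both problems, up to logarithmic factors. Perturbation arguments lead to the fourth power of $H$. We save one power by showing that the hidden state lies almost entirely in a subspace of dimension $O(r)$, so that only a small remainder has to be sampled.

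## 1 Introduction

Implicit networks replace a stack of layers by the solution of one fixed-point equation (Bai et al., 2019; Winston and Kolter, 2020; El Ghaoui et al., 2021). Stable recurrent networks (Miller and Hardt, 2019) and implicit graph networks (Gu et al., 2020) have the same form. The simplest way to make the equation well posed is to bound the spectral norm of the recurrent matrix by some $\gamma<1$. The *effective depth* $H=1/(1-\gamma)$ then measures how far information can travel through the network.

For feedforward networks, the sample complexity can be bounded through norms of the weights, with no reference to the width (Golowich et al., 2018; Vardi et al., 2022). The uniform convergence bounds we know for contractive implicit and recurrent networks grow with the width (Chen et al., 2020; Pabbaraju et al., 2021; Fung and Berkels, 2024). Can the width be removed, and at what price in $H$?

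Pruning raises the same question, with one more difficulty. Deleting and reweighting neurons changes the feedback loop, so the smaller network may have no equilibrium, or several. How many neurons are needed to keep both the predictions and the contraction?

**Contributions.** We show that the price is $H^3$ for both problems. Theorem 2 prunes any network to $\tilde O(r^3H^3/\varepsilon^2)$ neurons and at most doubles its effective depth. Theorem 4 gives a sample complexity of $\tilde O(r^2H^3/\varepsilon^2)$. Theorem 7 shows that the factor $H^3/\varepsilon^2$ is necessary for every learner, and for every compression that respects the norm bounds and does not increase the rank. To our knowledge, these are the first width-free bounds for this class that are polynomial in $H$. We do not determine the best exponent of $r$.

Sections 2 and 3 define the networks and their pruned versions, and Section 4 lists the assumptions. Section 5 contains the results, and Section 6 discusses related techniques and limitations. Technical lemmas and the lower-bound construction are proved in the appendices.

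## 2 Implicit Networks

We write $\|M\|$ for the spectral norm of a matrix, $\|M\|_F$ for its Frobenius norm and $M_j$ for its $j$th row. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

**Networks.** An *input* is a pair $(X,P)$ with $X\in\mathbb R^{d\times n}$, $\|X\|_F^2\le n$, $P\in\mathbb R^{n\times n}$ and $\|P\|\le1$. The number $n$ of positions may vary between inputs. A *network* of width $h$ consists of $W\in\mathbb R^{h\times h}$, $U\in\mathbb R^{h\times d}$ and $v\in\mathbb R^h$. Its state and output are defined by
$$Z=\sigma(WZP+UX),\qquad f(X,P)=v^\top Z\in\mathbb R^n,$$
where $\sigma$ acts entrywise.

*Example 1 (Equilibrium networks).* For $n=1$ and $P=1$, the equation is $z=\sigma(Wz+Ux)$.

*Example 2 (Recurrent networks).* If $P$ is the shift matrix, the columns satisfy $z_t=\sigma(Wz_{t-1}+Ux_t)$ with $z_0=0$.

*Example 3 (Implicit graph networks).* Here the positions are the vertices of a graph and $P$ is its normalized adjacency matrix.

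**Spaces of signals.** Fix a distribution $\mu$ over inputs. A *signal* $\phi$ assigns a row vector in $\mathbb R^n$ to each input. Signals with finite norm $\|\phi\|^2=\mathbb E_\mu[\,|\phi(X,P)|^2/n\,]$ form a Hilbert space $\mathcal S$. On $\mathcal S^h$ we use $\|\phi\|^2=\sum_j\|\phi_j\|^2$. Thus $X\in\mathcal S^d$ and $\|X\|\le1$.

Matrices act on the index $j$, and matrix inequalities carry over to the corresponding quadratic forms on $\mathcal S^h$. We write $P\phi$ for the signal obtained by right multiplication with $P$. This operator is a non-expansion, and it commutes with the action of matrices.

**Learning.** An example is an input with one label per position. Its loss is the average over positions of a function that is 1-Lipschitz in the prediction. We subtract the loss of the zero predictor, which does not affect excess risks. The population and empirical losses are $\mathcal L$ and $\hat{\mathcal L}$.

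## 3 Pruned Networks

Let $W'$ be obtained from $W$ by setting its singular values below some threshold to zero. Let $\lambda\in\mathbb R_+^h$ have support $I$, and put $\Lambda=\mathrm{diag}(\lambda)$. The *pruned network* keeps the neurons in $I$ and rescales their outgoing weights:
$$\tilde W=(W'\Lambda)_{II},\qquad \tilde U=U_I,\qquad \tilde v=(\Lambda v)_I .$$
If $\|\Lambda^{1/2}W'\Lambda^{1/2}\|<1$, its update is a contraction in the $\lambda$-weighted Euclidean norm. It then has a unique state for every input.

If $\sigma$ is positively homogeneous, as ReLU is, the same function is computed by the restriction to $I$ of
$$(\Lambda^{1/2}W'\Lambda^{1/2},\ \Lambda^{1/2}U,\ \Lambda^{1/2}v). \tag{1}$$

## 4 Assumptions

The following are in force throughout.

**Assumption 1 (Activation).** The function $\sigma$ is 1-Lipschitz and $\sigma(0)=0$.

**Assumption 2 (Contraction).** We have $\|W\|\le\gamma=1-1/H$, where $H\ge2$.

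**Assumption 3 (Bounded weights).** We have $\|U\|\le1$, $\|v\|\le1$, $\|W\|_F^2\le r$ and $\|U\|_F^2\le r$, where $r\ge1$.

The bounds on $\|U\|$ and $\|v\|$ fix the scale. The parameter $r$ plays the role of a stable rank. The matrices may have full rank, and $\sigma$ need not be monotone.

It is convenient to rescale. Put $y=Z/H$ and $a=UX/H$, and replace $\sigma$ by $\sigma(H\,\cdot)/H$, which still satisfies Assumption 1. With $\mathcal N(q)=\sigma(Pq+a)$, we have
$$y=\mathcal N(Wy),\qquad f=Hv^\top y,\qquad \|a\|\le 1/H .$$
The map $\mathcal N$ acts on each neuron separately, as a non-expansion of $\mathcal S$.

## 5 Results

We begin with a structural fact behind both upper bounds. We then review what earlier arguments give, before stating the new bounds.

### 5.1 A dissipation result

Let the columns of $A\in\mathbb R^{h\times k}$ be the right singular vectors of $W$ whose singular values exceed $1/2$. Then $k\le4r$. With $\Pi=AA^\top$, every $\phi\in\mathcal S^h$ satisfies
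$$\|\phi\|^2-\|W\phi\|^2\ge\tfrac34\|(I-\Pi)\phi\|^2. \tag{2}$$

**Proposition 1.** *We have $\|y\|\le1$ and $\|(I-\Pi)y\|^2\le3/H$.*

Energy outside the range of $\Pi$ is lost at a constant rate, and the input can replace it only at rate $1/H$.

*Proof.* We have $\|y\|\le\|Wy\|+1/H\le\gamma\|y\|+1/H$, so $\|y\|\le1$. Consequently
$$\|y\|^2-\|Wy\|^2=(\|y\|-\|Wy\|)(\|y\|+\|Wy\|)\le2/H.$$
Now apply (2). ∎

### 5.2 Previous results on complexity

The standard tool is a perturbation estimate. The state has norm at most $H$, and an error in the update is amplified by at most $H$. Hence changing $W$ by $\delta$ in spectral norm changes $f$ by at most $H^2\delta$.

The PAC-Bayes bound of Pabbaraju et al. (2021), which covers the larger class of monotone equilibrium networks, rests on an estimate of this kind. Norm-based arguments pay $\delta^{-2}$ for precision $\delta=\varepsilon/H^2$, which produces the factor $H^4/\varepsilon^2$. Their bound also carries a factor of the width. Covering the parameters one by one, as Chen et al. (2020) and Fung and Berkels (2024) do, pays only logarithmically for precision but pays for every parameter.

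One could instead unroll the network. The bound of Golowich et al. (2018) multiplies the Frobenius norms of the layers, so it becomes exponential in $H$. A recent preprint (arXiv:2612.08890) gives size-independent bounds under joint Frobenius and spectral constraints, for feedforward networks of finite depth. The compression results of Suzuki et al. (2020), El Cheairi et al. (2025) and Wang et al. (2026) also concern feedforward networks, where well-posedness is automatic.

### 5.3 A bound on the width of pruned networks

**Theorem 2 (Pruning bound).** *For every network, every $\mu$ and every $\varepsilon\in(0,H]$, there is a pruned network with at most*
$$C\,\frac{r^3H^2}{\varepsilon^2}\Big(H+\log\frac{2rH}{\varepsilon}\Big)$$
*neurons whose output satisfies $\|\tilde f-f\|\le\varepsilon$. Moreover,*
$$\|\Lambda^{1/2}W'\Lambda^{1/2}\|\le1-\tfrac1{2H},\qquad\|\Lambda^{1/2}U\|_F=\|U\|_F,\qquad\|\Lambda^{1/2}v\|=\|v\|.$$

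Sampling $N$ neurons independently perturbs the update by about $N^{-1/2}$, which again leads to $H^4$. We instead sample groups of neurons that are exact on the top singular subspaces. The errors that remain in the other directions are amplified only by $\sqrt H$, as the next lemma shows. Its proof is in Appendix A. Subscripts 1 and 2 denote the first $k$ coordinates (or columns) and the rest.

**Lemma 3.** *Let $E$ and $F$ be matrices with $h$ rows, and let $\Lambda\succeq0$ be diagonal. Suppose that*
$$\tfrac12(E^\top\Lambda E+F^\top\Lambda F)\preceq\mathrm{diag}\big((1-\tfrac1{4H})I_k,\ \tfrac78I\big).$$
*Let $u'=E^\top\Lambda\,\mathcal N(Fu')$. For any $u$, put $\delta=E^\top\Lambda\,\mathcal N(Fu)-u$. Then*
$$\|u'-u\|^2\le16H^2\|\delta_1\|^2+32H\|\delta_2\|^2 .$$

*Proof (of Theorem 2).* Let $\eta=c\varepsilon/H\le1/2$. Let $W=F\Sigma V^\top$ be a thin singular value decomposition with $V_1=A$.

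*Truncation.* Obtain $\Sigma'$ by deleting the singular values that are at most $\eta$. Let $y'$ be the rescaled state of the network with recurrent matrix $W'=F\Sigma'V^\top$. Apply Lemma 3 with $\Lambda=I$, $E=V\Sigma'$, $u=\Sigma V^\top y$ and $u'=\Sigma'V^\top y'$. Here $\delta=(\Sigma'-\Sigma)V^\top y$, so $\delta_1=0$, and Proposition 1 gives $\|\delta_2\|^2\le3\eta^2/H$. Hence
$$\|y'-y\|^2\le\|u'-u\|^2\le96\eta^2 .$$
From now on $W,F,\Sigma,V,y$ refer to the truncated network, whose rank is $R\le r/\eta^2$. We put $E=V\Sigma$.

*Sampling.* Consider the polytope of all $\lambda\in\mathbb R_+^h$ for which the quantities
$$F_1^\top\Lambda F_1,\quad V_1^\top\Lambda V_1,\quad \mathrm{tr}\,\Lambda,\quad \mathrm{tr}(M^\top\Lambda M)\ \text{ for }M\in\{F,V,E,U,v\}$$
take the same values as at $\Lambda=I$. It is compact and is cut out by at most $k(k+1)+6\le26r^2$ equations. Each vertex therefore has at most $26r^2$ nonzero coordinates.

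The all-ones vector is a convex combination of vertices, so there is a random vertex $\Lambda_0$ with $\mathbb E\Lambda_0=I$. Let $\Lambda$ be the average of
$$N=\big\lceil Cr\eta^{-2}\big(H+\log(r/\eta)\big)\big\rceil$$
independent copies of $\Lambda_0$. Its support has the required size, and it preserves the stated norms of $U$ and $v$.

If $\|\Lambda_0^{1/2}M\|^2\le b$ at every vertex, then for every fixed $\phi$,
$$\mathbb E\|M^\top(\Lambda-I)\phi\|^2\le\frac bN\,\mathbb E\|\Lambda_0^{1/2}\phi\|^2=\frac bN\|\phi\|^2. \tag{3}$$
This also holds when $\phi$ is a matrix with the Frobenius norm. We may take $b=1$ for $M\in\{F_1,V_1,v\}$, and $b=r$ for $M=E$.

Put $\delta=E^\top(\Lambda-I)y$. Since $V_1^\top(\Lambda-I)V_1=0$, we have
$$\delta_1=\Sigma_1V_1^\top(\Lambda-I)(I-\Pi)y .$$
By (3), Proposition 1 and Markov's inequality, the following hold together with probability at least $1/2$:
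$$\|F_1^\top\Lambda F_2\|^2,\ \|V_1^\top\Lambda V_2\|^2\le\frac{10R}N\le\frac1{32H},$$
$$\|\delta_1\|^2\le\frac{30}{HN},\qquad\|\delta\|^2\le\frac{10r}N,\qquad\|v^\top(\Lambda-I)y\|^2\le\frac{10}N. \tag{4}$$

We also use the matrix Chernoff inequality (Tropp, 2012). An average of $N$ independent positive semidefinite $R\times R$ matrices, each with mean $I$ and norm at most $R$, has norm above $9/8$ with probability at most $Re^{-N/(192R)}$. The trace constraints let us apply it to $F^\top\Lambda F$ and $V^\top\Lambda V$. Fix an outcome in which both have norm at most $9/8$ and all the bounds above hold.

*Contraction.* The first diagonal block of each of these two matrices is $I_k$. Bounding the cross terms by $2st\le8s^2+t^2/8$ gives
$$F^\top\Lambda F,\ V^\top\Lambda V\ \preceq\ Q:=\mathrm{diag}\big((1+\tfrac1{4H})I_k,\ \tfrac54I\big).$$
It follows that
$$\|\Lambda^{1/2}W\Lambda^{1/2}\|\le\|Q^{1/2}\Sigma Q^{1/2}\|\le\max\big\{(1+\tfrac1{4H})\gamma,\ \tfrac58\big\}\le1-\tfrac1{2H}.$$
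The hypothesis of Lemma 3 also holds, because the two blocks of $(\Sigma Q\Sigma+Q)/2$ are at most $(1+\frac1{4H})(1-\frac1{2H})$ and $\frac{25}{32}$.

*Error.* Let $\tilde y$ be the rescaled state of the pruned network, extended by zeros, and put $u'=E^\top\Lambda\tilde y$. Restriction to $I$ commutes with $\mathcal N$, so $\tilde y$ agrees with $\mathcal N(Fu')$ on $I$. Therefore $u'=E^\top\Lambda\,\mathcal N(Fu')$. This passage between the two fixed-point equations is the factor-swapping argument that Ávila Pires and Szepesvári (2016) use for Bellman operators.

Lemma 3 with $u=E^\top y$, together with (4), gives $\|u'-u\|^2\le CrH/N\le C\eta^2$. Finally,
$$\|v^\top\Lambda\tilde y-v^\top y\|\le\|v^\top(\Lambda-I)y\|+\|\Lambda^{1/2}v\|\,\|\Lambda^{1/2}F(u'-u)\|\le C\eta .$$
Add the truncation error, multiply by $H$, and take $c$ small. ∎

### 5.4 A bound on the sample complexity

If $\sigma$ is positively homogeneous, let $\mathcal F$ be the set of outputs of networks of all widths, and put $L_0=0$. Otherwise, restrict the width to at most $h$ and put $L_0=\log\log(4h)$.

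**Theorem 4 (Sample complexity bound).** *For every $\mu$ and $\varepsilon\in(0,H]$, the class $\mathcal F$ has an $\varepsilon$-cover in $\mathcal S$ of log-cardinality at most*
$$C\,\frac{r^2H^3}{\varepsilon^2}\Big(L_0+\log\frac{2rH^2}{\varepsilon}\Big)^4.$$
*Consequently, with probability at least $1-\delta$ over $m$ i.i.d. examples,*
$$\sup_{f\in\mathcal F}|\mathcal L(f)-\hat{\mathcal L}(f)|\le C\,\frac{rH^{3/2}}{\sqrt m}\big(L_0+\log(2rHm)\big)^3+CH\sqrt{\frac{\log(2/\delta)}m}.$$

Counting the parameters of the pruned network would lose further powers of $H/\varepsilon$, so a different argument is needed. We describe each output by a short random string, as in Daniely and Granot (2019). An encoder, who knows the network, runs a damped fixed-point iteration that consults one neuron per step. A decoder, who knows $\mu$, $\sigma$ and the scalar parameters, follows the iteration from the encoder's messages.

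Put $W_\perp=W(I-\Pi)$. A state of the iteration is a pair $(u,e)\in\mathcal S^k\times\mathcal S^h$. We associate with it
$$q=WAu+W_\perp e,\qquad\rho=\mathcal N(q)-Au,$$
$$\Delta=q-Wy,\qquad\Gamma=q-W\mathcal N(q)=W_\perp e-W\rho,\qquad D=\langle\Delta,\Gamma\rangle .$$
Only the remainder $\rho$ will be sampled. The next lemma, proved in Appendix A, bounds it by the progress $D$ that an exact step would make.

**Lemma 5.** *For every $(u,e)$,*
$$\|\Delta\|^2/H\le D\le2\|\Delta\|^2,\qquad\|\Gamma\|^2\le2D,$$
$$\|\rho\|^2\le8(D+1/H),\qquad\|u\|^2\le8H(D+1/H).$$

**Parameters.** Set
$$\kappa=\frac{c\,\varepsilon^2}{H^2},\quad\ell=\Big\lceil\log_2\frac{rH}\kappa\Big\rceil,\quad\alpha=\frac\kappa{r\ell},\quad T=\Big\lceil\frac{2H}\alpha\log\frac1\kappa\Big\rceil,\quad\theta=\frac1{\sqrt{rH}},\quad\zeta=\frac{2^{-\ell}}{\sqrt H}.$$
Then $4^{-\ell}\le\alpha/H$. To *round* a scalar or a vector in $\mathbb R^k$ is to move each coordinate, randomly and without bias, to a neighbouring multiple of $\zeta/(2\sqrt r)$. The Euclidean error is at most $\zeta$. All roundings use fresh randomness.

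We may assume $d\le\lceil r/\kappa\rceil$. Indeed, rotate the input coordinates so that the signals $X_i$ are orthogonal with decreasing norms, and drop those beyond this index. This changes $UX$, and hence $y$, by at most $\sqrt\kappa$. The rotation depends only on $\mu$.

Let $c_j$ be the norm of column $j$ of $W$. Let $\pi$ be the distribution on neurons with
$$\pi_j\propto c_j^2+\|W_j\|^2+v_j^2+1/h .$$
The normalizing constant is at most $4r$. Also $\|A_j\|\le2c_j$, and column $j$ of $W_\perp$ has norm at most $c_j$. Let $s_j$ be the power of two in $[\sqrt{\pi_j},2\sqrt{\pi_j})$.

**The iteration.** Start from $u=0$, $e=0$ and $g=\sqrt r/H$. At each step the encoder draws $J\sim\pi$. It transmits a signal $w$, together with roundings $\hat A$ of $A_Js_J/\pi_J$ and $\hat v$ of $v_Js_J/\pi_J$. Both roundings have norm at most $9\sqrt r$.

Let $\hat\rho\in\mathcal S^h$ equal $(s_J/\pi_J)w$ in coordinate $J$ and zero elsewhere. Note that $\|w\|\le\sqrt{\pi_J}\|\hat\rho\|$. The updates are
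$$u'=u+\alpha\hat Aw,\qquad e'=(1-\alpha)e+\alpha\hat\rho,\qquad g'=(1-\alpha)g+\alpha\big(\sqrt r/H+c_J\|\hat\rho\|\big).$$
The decoder keeps $u$ and the past signals $w$. The index $J$ is never transmitted. Put $G=\theta g$ and $M=D+G+1/H$. The following lemma is proved in Appendix B.

**Lemma 6.** *In every state reached within $T$ steps, $w$ can be drawn and transmitted so that, conditionally on the past,*
$$\|\mathbb E\hat\rho-\rho\|^2\le C4^{-\ell}M,\qquad\mathbb E\big[\sqrt{\pi_J}\|\hat\rho\|\big]\le C\sqrt M,\qquad\mathbb E\big[\pi_J\|\hat\rho\|^2\big]\le C\ell M .$$
*The message has expected length at most $C\ell rHM$, over a fixed alphabet of log-cardinality at most $C(\ell+L_0)$.*

*Proof (of Theorem 4).* *One step.* Let $Y=WA\hat Aw+W_\perp\hat\rho$. Then
$$\Delta'=\Delta-\alpha\Gamma+\alpha(Y-W\rho),\qquad\mathbb EY=W\mathbb E\hat\rho,\qquad\mathbb E\|Y\|^2\le Cr\ell M .$$
By Lemmas 5 and 6, the bias $b=W(\mathbb E\hat\rho-\rho)$ satisfies
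$$2\|\Delta\|\|b\|\le D+H\|b\|^2\le D+C\alpha M .$$
Expand the square, and use $\|\Gamma\|^2\le2M$ and $\alpha r\ell=\kappa$. For an absolute constant $C_1\ge1$, we get
$$\mathbb E\|\Delta'\|^2\le\|\Delta\|^2-\alpha D+C_1\alpha\kappa M. \tag{5}$$
Next, $c_J\le2\sqrt{r\pi_J}$ and $\theta\sqrt r=H^{-1/2}$, so
$$\theta\,\mathbb E[c_J\|\hat\rho\|]\le C\sqrt{M/H}\le M/2+C/H .$$
After enlarging $C_1$, this gives
$$\mathbb EG'\le G-\alpha G/2+\alpha(D+C_1/H). \tag{6}$$

Let $\Phi=\|\Delta\|^2+4C_1\kappa G$, and take $c$ small enough that $\kappa\le1/(10C_1)$. Combining (5) and (6),
$$\mathbb E\Phi'\le\Phi-\frac\alpha2D-C_1\alpha\kappa G+\frac{C\alpha\kappa}H\le\Big(1-\frac\alpha{2H}\Big)\Phi+\frac{C\alpha\kappa}H. \tag{7}$$
Since $\Phi_0\le2$, we obtain $\mathbb E\Phi_T\le C\kappa$. In particular, $\mathbb EM_T\le C$.

*Length.* Sum the first inequality of (7) over time. As $T\ge H/\alpha$, this gives $\sum_{t<T}\mathbb ED_t\le CT/H$. Summing (6) then gives the same bound for $\sum_{t<T}\mathbb EG_t$. Hence $\sum_{t<T}\mathbb EM_t\le CT/H$, and the $T$ messages have expected total length at most $C\ell rT$.

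*Output.* Freeze the state at time $T$, and send $\lceil1/\alpha\rceil$ further independent messages from it. Their expected total length is at most $C\ell rH/\alpha\le C\ell rT$. Send also a rounding $\hat o$ of $A^\top v$.

The decoder outputs $\hat o^\top u$ plus the average of $\hat vw$ over the new messages. We have
$$\mathbb E[\hat vw]=v^\top\mathbb E\hat\rho,\qquad\|v^\top(Au+\rho)-v^\top y\|\le\|\Delta\|,\qquad\zeta^2\|u\|^2\le8\cdot4^{-\ell}M .$$
Given the state, the mean squared distance from the output to $v^\top y$ is thus at most
$$C\big(\|\Delta\|^2+4^{-\ell}M+\alpha r\ell M\big).$$
The expectation of this quantity is at most $C\kappa$.

*Counting.* By Markov's inequality, some realization has error at most $C\sqrt\kappa$ and length at most
$$C\ell rT\le Cr^2H\ell^3/\kappa .$$
This includes one initial symbol for $k$. The decoder's output depends on the network only through the string. For small $c$, the outputs of all strings of this length, multiplied by $H$, therefore form the required cover.

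For the second claim, let $\mu$ be the empirical distribution of the inputs. The losses lie in $[-H,H]$, and a cover of $\mathcal F$ yields an empirical $L^2$ cover of the loss class. Dudley's entropy integral over $[H/\sqrt m,H]$ bounds its Rademacher complexity by the first term in the statement (see Bartlett et al., 2017). Symmetrization and McDiarmid's inequality complete the proof. ∎

### 5.5 Tightness

The third power is already necessary for the equilibrium networks of Example 1.

**Theorem 7 (Lower bounds).** *Let $\sigma$ be ReLU, $n=1$, $P=1$ and $\varepsilon\in(0,1]$. Suppose that $L=\log_2(H/\varepsilon)\ge C$ and $r\ge6L$. There are $d\le6L$ and a set $\mathcal X$ of*
$$m\ge c\,\frac{H^3}{\varepsilon^2L^{13}}$$
*inputs in $\mathbb R^d$ with the following property. For every $g:\mathcal X\to\{\pm1\}$, some network with $\mathrm{rank}\,W=\|U\|_F^2=d$ has output $f_g$ satisfying $|f_g-4\varepsilon g|\le\varepsilon/2$ on $\mathcal X$. Consequently:*

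*(i) Any learner given at most $m/2$ examples has expected excess absolute loss greater than $\varepsilon$ on some distribution.*

*(ii) Let $\mu$ be uniform on $\mathcal X$. For some $g$, every ReLU network within distance $\varepsilon$ of $f_g$ that satisfies*
$$\mathrm{rank}\,\tilde W\le d,\qquad\|\tilde W\|\le1-\tfrac1{2H},\qquad\|\tilde U\|_F^2\le d,\qquad\|\tilde v\|\le1$$
*has at least $cm/L^2$ neurons.*

Part (ii) covers the networks produced by Theorem 2, written in the form (1), and it allows all weights to be retrained. The construction, given in Appendix C, has about $H$ groups of neurons, and each input engages the nonlinearity of only one group. Each group stores about $H^2/\varepsilon^2$ labels.

## 6 Discussion and summary

The drop from the fourth to the third power has a counterpart in discounted Markov decision processes, where it comes from a law of total variance (Azar et al., 2013). Our weights are signed and there is no underlying Markov chain. The energy balance of Proposition 1 takes the place of that law.

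Several ingredients are borrowed. Averaging random extreme points is Maurey's method (Pisier, 1981), and sampling under exact linear constraints is the principle of balanced sampling (Deville and Tillé, 2004). The randomized telescoping sum in Lemma 6 is the device of Rhee and Glynn (2015). Daniely and Granot (2024) used such a sum to describe the neurons of a two-layer network. Absorbing the noise of an iteration into its own progress is familiar from stochastic gradient methods (Needell et al., 2014). What we add is the split of the hidden state, the resulting estimates in Lemmas 3 and 5, and the matching construction.

The results have limits. The lower bounds do not grow with $r$, so they leave the factors $r^2$ and $r^3$ unresolved. The upper bounds require $\|W\|<1$ and do not cover networks for which only the symmetric part of $W$ is bounded. Errors and losses are averaged over positions, so we make no claim about the last output of a sequence alone. The lower bound on the width does not cover compressions that increase the rank.

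In summary, spectral and Frobenius bounds control both the number of examples and the number of neurons that a contractive ReLU network needs, whatever its width. When $r\ge6\log_2(H/\varepsilon)$ is polylogarithmic in $H/\varepsilon$, both numbers are $\tilde\Theta(H^3/\varepsilon^2)$.

## Appendix A. Deterministic estimates

*Proof (of Lemma 3).* Put $\Delta=u'-u$, so that
$$\Delta=E^\top\Lambda\big(\mathcal N(Fu')-\mathcal N(Fu)\big)+\delta .$$
Take the inner product with $\Delta$. Since $\mathcal N$ is a non-expansion in each neuron,
$$\|\Delta\|^2\le\|\Lambda^{1/2}E\Delta\|\,\|\Lambda^{1/2}F\Delta\|+\langle\Delta,\delta\rangle .$$
Bound the product by the mean of the two squares and use the hypothesis. With $S=\|\Delta_1\|^2/(4H)+\|\Delta_2\|^2/8$, we get
$$S\le\langle\Delta,\delta\rangle\le\sqrt S\,\sqrt{4H\|\delta_1\|^2+8\|\delta_2\|^2}.$$
The claim follows because $\|\Delta\|^2\le4HS$ when $H\ge2$. ∎

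*Proof (of Lemma 5).* Let $\xi=\mathcal N(q)-y$. Then $\|\xi\|\le\|\Delta\|$ and $\Gamma=\Delta-W\xi$, which gives both bounds on $D$. By (2),
$$2D=\|\Gamma\|^2+\|\Delta\|^2-\|W\xi\|^2\ge\|\Gamma\|^2+\tfrac34\|(I-\Pi)\xi\|^2 .$$

The matrices $W\Pi$ and $W_\perp$ have orthogonal ranges, and $\|W\Pi\phi\|\ge\|\Pi\phi\|/2$ for every $\phi$. Since $\Gamma=W_\perp(e-\rho)-W\Pi\rho$, we get $\|\Pi\rho\|\le2\|\Gamma\|$. Also $(I-\Pi)\rho=(I-\Pi)(y+\xi)$. Proposition 1 now gives
$$\|\rho\|^2\le4\|\Gamma\|^2+2\|(I-\Pi)\xi\|^2+6/H\le8D+6/H .$$

The same orthogonality gives $\|u\|\le2\|q\|\le2(1+\|\Delta\|)$. Hence $\|u\|^2\le8(1+HD)$. ∎

## Appendix B. Construction of the messages

*Proof (of Lemma 6).* At time $t$, the *dictionary* consists of the nonzero signals among $X_1,\dots,X_d$ and $Pw_0,\dots,Pw_{t-1}$, scaled to unit norm. The decoder knows it. The argument of $\sigma$ at neuron $j$ is
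$$(WA)_j\,Pu+\big[P(W_\perp e)_j+a_j\big].$$
Unrolling the recursion for $e$ expresses the bracket as a combination of dictionary elements. The $\ell_1$ norm of its coefficients is at most
$$\beta_j=\frac{\|U_j\|}H+\sum_{i<t}\alpha(1-\alpha)^{t-1-i}\,|(W_\perp)_{jJ_i}|\,\|\hat\rho_i\| .$$
The triangle inequality in $\mathbb R^h$ and the recursion for $g$ give $\|\beta\|\le g$.

*Approximations.* Let $\tilde B$ and $\tilde A$ be roundings of $(WA)_j/s_j$ and $A_j/s_j$. For each level $l=0,\dots,\ell$, move every coefficient of the bracket, independently and without bias, to a neighbouring multiple of $s_j\theta4^{-l}$.

The result has the form $s_j\theta4^{-l}\psi_l$, where $\psi_l$ is a sum of signed dictionary elements, with repetitions. The expected number of summands is at most $4^l\beta_j/(s_j\theta)$. Moving a number $x$ in this way to a multiple of $\tau$ has variance at most $|x|\tau$. The mean squared error is therefore at most $\beta_js_j\theta4^{-l}$. Define
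$$w^{(l)}=s_j^{-1}\sigma\big(s_j(\tilde B\,Pu+\theta4^{-l}\psi_l)\big)-\tilde Au .$$
By Assumption 1 and Lemma 5,
$$\mathbb E\|s_jw^{(l)}-\rho_j\|^2\le2\beta_js_j\theta4^{-l}+8s_j^2\zeta^2\|u\|^2\le4^{-l}b_j^2,$$
where $b_j^2=2\theta\beta_js_j+64s_j^2M$. Since $\sum_js_j^2\le4$, we have $\sum_jb_j^2\le4G+256M\le CM$.

*The signal.* Given $J=j$, draw independent bits $I_1,\dots,I_\ell$ with $\mathbb EI_l=4^{-l}$, and put
$$w=w^{(0)}+\sum_{l=1}^\ell4^lI_l\big(w^{(l)}-w^{(l-1)}\big).$$
Given the approximations, $w$ has mean $w^{(\ell)}$ and variance at most $\sum_l4^l\|w^{(l)}-w^{(l-1)}\|^2$. Also
$$\mathbb E\|s_j(w^{(l)}-w^{(l-1)})\|^2\le9\cdot4^{-l}b_j^2 .$$
Thus, given $J=j$,
$$\|\mathbb E[s_jw]-\rho_j\|\le2^{-\ell}b_j,\qquad\mathbb E\|s_jw\|\le\|\rho_j\|+4b_j,$$
$$\mathbb E\|s_jw\|^2\le2\|\rho_j\|^2+(2+9\ell)b_j^2 .$$
Sum the squares of the first bound over $j$. Sum the second with weights $\sqrt{\pi_j}$ and apply Cauchy–Schwarz. Sum the third directly. Since $\|\rho\|^2\le8M$, this proves the three inequalities.

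*The message.* The encoder sends $\tilde A,\tilde B,\hat A,\hat v$, the bits, and the summands of each $\psi_l$ that occurs in $w$, with separators. If $\sigma$ is not positively homogeneous, it also sends $s_J$. Otherwise $s_J$ cancels from $w^{(l)}$.

Given $J=j$, the expected number of summands sent is at most $3\ell\beta_j/(s_j\theta)$. Its average over $J$ is at most
$$\frac{3\ell}\theta\sum_j\sqrt{\pi_j}\,\beta_j\le\frac{3\ell g}\theta=3\ell rHG .$$
The rest of the message has $C(r+\ell)\le C\ell rHM$ symbols, because $HM\ge1$.

There are at most $2(d+T)\le2^{C\ell}$ signed dictionary indices. All rounded numbers have magnitude at most $9\sqrt r$, so they take at most $2^{C\ell}$ values. Finally, $\pi_j\ge1/(4rh)$, so $s_J$ takes at most $C\log(4rh)$ values. This bounds the alphabet. ∎

## Appendix C. The lower bounds

The notation introduced in this appendix is local to it.

*Proof (of Theorem 7).* Let $p_1=\lfloor\log_2H\rfloor$, let $p_2\in[0,2L]$ be an integer to be chosen, and put $p=p_1+p_2$ and $d=p+3\le6L$. Index the coordinates of $\mathbb R^d$ by $0,1,\dots,p,+,-$. For $t\in\{0,1\}^{p_1}$ and $s\in\{0,1\}^{p_2}$, let
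$$x(t,s)=(1,\ \mathbf 1+t,\ \mathbf 1+s,\ 1,\ 1).$$
These vectors have norm at most $2\sqrt d\le2(p+1)$, and we normalize them at the end. Let $\omega=(e_+-e_-)/\sqrt2$, which is orthogonal to all of them.

*Representing the labels.* At an input, the linear form $u_i-u_0$ returns bit $i$, and $2u_0-u_i$ returns its complement. So for each $t'\in\{0,1\}^{p_1}$ and $S\subseteq[p_2]$ there is a linear form $z_{t',S}$ in $u_0,\dots,u_p$ with
$$z_{t',S}(x(t,s))=\sum_{i\in S}s_i-(p+1)\,d_{\mathrm{Ham}}(t,t').$$
This is an integer. It lies in $[0,p]$ if $t=t'$, and is negative otherwise.

Expand $g(t,s)=\sum_S\hat g_t(S)(-1)^{\sum_{i\in S}s_i}$. By Parseval's identity, $\sum_S|\hat g_t(S)|\le2^{p_2/2}$. Put $a_0=1$ and $a_i=2(-1)^i$ for $i\ge1$, so that $\sum_{i=0}^za_i=(-1)^z$.

For every $t'$, $S$ and $i\in\{0,\dots,p\}$, create two terms $j$, each with a linear form $\varphi_j$ and a coefficient $\theta_j$:
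$$\big(z_{t',S}(u)-(i-\tfrac34)u_0,\ \ 2a_i\hat g_{t'}(S)\big),\qquad\big(z_{t',S}(u)-(i-\tfrac14)u_0,\ \ -2a_i\hat g_{t'}(S)\big).$$
For each $t'$, the absolute values of the coefficients sum to at most $\Theta=8(p+1)2^{p_2/2}$.

Fix an input $x=x(t,s)$. Every form has $|\varphi_j(x)|\ge1/4$. Call $j$ *active* if $\varphi_j(x)>0$. The active terms are the complete pairs with $t'=t$ and $i\le z_{t,S}(x)$, and they have $\varphi_j(x)\le p+1$. The two forms in a pair differ by $u_0/2$. Hence, for every $u$,
$$\sum_{j\text{ active}}\theta_j\varphi_j(u)=u_0\,g(t,s). \tag{8}$$

*The network.* Identify forms with vectors, and let $b_j=\varphi_j-\mathrm{sign}(\theta_j)\,\omega$. Bounding $\varphi_j$ in $\ell_1$ norm gives $\|b_j\|\le\beta:=3(p+1)^2$. Set
$$\tau=\frac1{8H\Theta\beta^2(p+1)},\qquad K=\sum_j\tau|\theta_j|\,b_jb_j^\top .$$
There are at most $H$ values of $t'$, so $\|K\|\le1/(8(p+1))$.

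Let the rows of $B$ be the vectors $-\sqrt{\tau|\theta_j|}\,b_j$, followed by the rows of $R=(I-K)^{1/2}$. Then $B^\top B=I$, and the network
$$W=\gamma BB^\top,\qquad U=B,\qquad v=B\omega$$
satisfies the assumptions, with $\mathrm{rank}\,W=\|U\|_F^2=d$.

*Its equilibrium.* Let $Z$ be the state at $x$, and put $u=(\gamma B^\top Z+x)/H$. Then $Z=H\sigma(Bu)$ and $f(x)=H\omega^\top u/\gamma$. The identity $\sigma(\xi)=\xi+\sigma(-\xi)$ turns the fixed-point equation into
$$u=x-(H-1)\nabla\Psi(u),\qquad\Psi(u)=\tfrac12\|\sigma(-Bu)\|^2, \tag{9}$$
where
$$\nabla\Psi(u)=\sum_j\tau|\theta_j|\,b_j\,\sigma(b_j^\top u)-R\,\sigma(-Ru).$$

Since $\|I-R\|\le\|K\|$, every coordinate of $Rx$ is at least $3/4$. Thus only active terms contribute to $\nabla\Psi(x)$, and $\|\nabla\Psi(x)\|\le\tau\Theta\beta(p+1)$.

The function $\Psi$ is convex, so its gradient is monotone. Taking the inner product of (9) with $u-x$ therefore gives
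$$\|u-x\|\le H\|\nabla\Psi(x)\|\le\frac1{8\beta}.$$
It follows that $Ru>0$ and that each $b_j^\top u$ has the sign of $\varphi_j(x)$. Take the $\omega$ component of (9) and use (8):
$$\omega^\top u\,\Big(1+(H-1)\tau\sum_{j\text{ active}}|\theta_j|\Big)=(H-1)\tau\,u_0\,g(t,s).$$
Both $u_0$ and the factor in parentheses are within $1/96$ of one. As $(H-1)/\gamma=H$, we conclude that
$$|f(x)-H^2\tau\,g(t,s)|\le H^2\tau/8 .$$

*Scaling.* Divide the inputs by $2\sqrt d$. By homogeneity, the amplitude $H^2\tau$ becomes
$$\frac{H^2\tau}{2\sqrt d}\ge cHL^{-13/2}2^{-p_2/2}.$$
Choose $p_2$ to be the largest integer for which the right side is at least $4\varepsilon$. For $L\ge C$, it lies in $[0,2L]$. Shrink $v$ so that the amplitude equals $4\varepsilon$. The number of inputs is $m=2^p\ge cH^3/(\varepsilon^2L^{13})$, as claimed.

*Part (i).* Draw $g$ uniformly, draw inputs uniformly from $\mathcal X$, and use the labels $4\varepsilon g$. A test input is unseen with probability at least $1/2$. On an unseen input, any prediction has expected absolute loss at least $4\varepsilon$. The learner's expected loss is thus at least $2\varepsilon$, while $f_g$ has loss at most $\varepsilon/2$.

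*Part (ii).* By the Gilbert–Varshamov bound, there are $e^{cm}$ labelings that pairwise differ on at least $m/4$ inputs. Suppose each corresponding $f_g$ has an approximation of the stated kind with at most $N$ neurons. These approximations are pairwise at distance at least $4\varepsilon-2\cdot\frac32\varepsilon=\varepsilon$.

Pad them to width $N$, and write $\tilde W=FE^\top$ with $F,E\in\mathbb R^{N\times d}$ of spectral norm at most one. The parameters $(F,E,\tilde U/\sqrt d,\tilde v)$ lie in the unit ball of a space of dimension $(3d+1)N$, normed by the largest of the four spectral norms.

Each state has norm at most $2H\sqrt d$, and errors in the update are amplified by at most $2H$. So the output is $CH^2\sqrt d$-Lipschitz in the parameters on the admissible set. Comparing volumes gives
$$e^{cm}\le\big(CH^2\sqrt d/\varepsilon\big)^{(3d+1)N},$$
and hence $N\ge cm/L^2$. ∎
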